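\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumerate}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\begin{document}
\title{Subjective Chores with Budget Constraints:\\ A Cube-Root Law for Envy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the allocation of $m$ indivisible chores to $n$ agents with budgets, where unallocated chores go to a housekeeper. Sizes are objective, but each agent and the housekeeper has her own additive disutility function. For goods, and for chores with a common disutility function, allocations that are envy-free up to one item always exist. We show that with subjective disutilities and three agents, envy-freeness up to $k$ chores (EF$k$) cannot be guaranteed for any constant $k$: one may need $k=\Omega(m^{1/3})$. We then give a polynomial-time algorithm that achieves EF$k$ with $k=O(n^2m^{1/3}\log^{2/3}m)$. For every fixed $n\ge 3$, this determines the best possible guarantee up to a factor of $O(\log^{2/3}m)$. For two agents, we prove that an EF$k$ allocation exists for an absolute constant $k$.
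\end{abstract}

\section{Introduction}
Three flatmates, Maya, Noor and Omar, have different amounts of free time for housework, and they pay a housekeeper for whatever they leave undone. They agree on how long each task takes, but not on how unpleasant it is: Maya hates ironing, while Omar would happily iron to avoid cleaning the bathroom. Can they share the work so that nobody envies anyone by more than a few chores?

Elkind, Igarashi and Teh~\cite{EIT} introduced a model for such situations. They proved that if everyone has the same disutility function, there is an allocation that is envy-free up to any chore (EFX), and they left subjective disutilities open. The known results suggest a positive answer. Without budgets, round robin divides subjective chores in a way that is envy-free up to one chore (EF1)~\cite{Aziz}. With budgets, subjective goods admit EFX allocations~\cite{BarmanGAC}.

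We show that the answer is negative, and we determine how much envy is unavoidable. For a fixed number of agents, three or more, it is about the cube root of the number of chores.

\subsection{Our Contributions}
In Section~\ref{sec:prelim}, we extend the model of~\cite{EIT} by giving each agent and the housekeeper her own additive disutility function, while keeping sizes objective. Let $k^*(n,m)$ be the least $k$ such that every instance with $n$ agents and $m$ chores has a feasible allocation that is envy-free up to $k$ chores. Our main result is that, for $n\ge3$,
\[
\Omega\big(m^{1/3}\big)\ \le\ k^*(n,m)\ \le\ O\big(n^2\,m^{1/3}\log^{2/3}m\big).
\]

Section~\ref{sec:lower} proves the lower bound, using three agents and two types of chores.

Section~\ref{sec:upper} proves the upper bound by a deterministic polynomial-time algorithm. The main difficulty is that an agent who receives large chores cannot use her budget exactly, and the unused part may be worth many small chores to someone else. If chores of intermediate sizes are available, we fill the unused part with about $H$ chores from each size range, for a parameter $H$. If they are not, we bias all choices slightly in favor of large chores, which costs about $m/H^2$ chores. Balancing the two costs gives the exponent $1/3$.

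Section~\ref{sec:two} shows that the lower bound needs three agents, by proving $k^*(2,m)\le 10^4$ for all $m$. This is an existence result, and we have not optimized the constant.

\subsection{Related Work}
Wu et al.~\cite{Wu} initiated the study of envy under budget constraints for goods. For identical valuations, Gan et al.~\cite{Gan} computed $1/2$-EF1 allocations and Barman et al.~\cite{BarmanEF2} computed EF2 allocations. Barman et al.~\cite{BarmanGAC} proved that EFX allocations exist even when both values and sizes are subjective. Recently, Hu et al.~\cite{Hu} gave a polynomial-time EF1 algorithm for subjective values, and Lim and Teh~\cite{Lim} extended it to subjective sizes. For divisible goods, see~\cite{BarmanDiv,BarmanGAC}.

The closest work is that of Elkind et al.~\cite{EIT}. Under their assumption of a common disutility function, the EF$k$ inequalities for chores and goods coincide, so the algorithms of~\cite{Hu,Lim} apply. Our lower bound shows that the two settings separate once disutilities differ. They also separate without budgets, where EFX allocations of chores need not exist~\cite{He}, but in that setting EF1 is always attainable.

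We use several known ideas. Our algorithm starts from a discrete version of the simultaneous eating procedure of Bogomolnaia and Moulin~\cite{BM}; see~\cite{Feige} for other picking sequences for chores. In the two-agent proof, Lemma~\ref{lem:half} is a standard consensus-halving argument in the style of Manurangsi and Suksompong~\cite{MS}, and Lemma~\ref{lem:greedy} adapts the densest-first analysis of~\cite{BarmanEF2,EIT}.

\section{Preliminaries}\label{sec:prelim}
Write $[n]=\{1,\dots,n\}$. There are $n$ \emph{agents}, a \emph{housekeeper} $n+1$, and a set $C$ of $m$ \emph{chores}. We call the members of $[n+1]$ \emph{participants}. Each chore $c$ has a \emph{size} $s(c)>0$, and each agent $j$ has a \emph{budget} $B_j>0$. Participant $i$ has \emph{disutility} $d_i(c)\ge0$ for $c$, and its \emph{density} for her is $\rho_i(c)=d_i(c)/s(c)$. All functions on chores are extended additively to sets. For algorithmic statements, the input is rational.

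An \emph{allocation} is a partition $(A_1,\dots,A_{n+1})$ of $C$. It is \emph{feasible} if $s(A_j)\le B_j$ for all $j\in[n]$. For a nonnegative additive function $f$, let
\[
f^{-k}(S)=\min\{f(S\setminus S') : S'\subseteq S,\ |S'|\le k\}.
\]

\begin{definition}[Envy-freeness up to $k$ chores]
An allocation is \emph{EF$k$} if $d_i^{-k}(S)\le d_i(A_j)$ for all $i\in[n+1]$, $j\in[n]$ and $S\subseteq A_i$ with $s(S)\le B_j$.
\end{definition}
When all $d_i$ are equal, this is the notion studied in~\cite{EIT}. We will often use the following observation.

\medskip\noindent\textbf{Splitting.} If $s(S)>x\ge0$, there are $S'\subseteq S$ and $c\in S\setminus S'$ with $s(S')\le x<s(S'\cup\{c\})$. In particular, for $x,y\ge 0$, a set of size at most $x+y$ splits into parts of sizes at most $x$ and $y$ after deleting at most one chore.

\subsubsection*{Modeling Assumptions: A Discussion}
There are two other natural ways to add subjectivity to the model of~\cite{EIT}. In both, a constant fraction of the chores may have to be removed.

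\begin{proposition}\label{prop:models}
For every $k\ge1$, each of the following variants has an instance with two agents, $O(k)$ chores and no feasible \emph{EF}$k$ allocation:
\begin{enumerate}[(a)]
\item sizes are also subjective, and a set $S$ fits agent $j$ if $s_j(S)\le B_j$;
\item sizes are objective, but the housekeeper's envy towards $j$ is measured by $d_j$.
\end{enumerate}
\end{proposition}
\begin{proof}
There are two types of chores, $x$ and $y$. Agent~1's disutility counts the $x$-chores and agent~2's counts the $y$-chores. Suppose that an allocation is feasible and EF$k$.

(a) Take $8k+4$ chores of each type, all of disutility $1$ to the housekeeper. Agent~1 has budget $4k+2$, with size $1$ for $x$ and size $2$ for $y$. Agent~2 has budget $3k+1$, with size $1$ for $y$, and $x$ does not fit her. The housekeeper holds at least $4k+2$ chores of type $x$ and $3k+1$ of type $y$, so $|A_1|\ge3k+2$ and $|A_2|\ge 2k+1$. Thus $A_1$ has at most $k$ chores of type $y$, while $2k+1$ such chores from $A_2$ fit agent~1. This violates agent~2's condition.

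(b) Take $9k+3$ unit-size chores of each type, and let both budgets be $3k+1$. The housekeeper holds at least $3k+1$ of each type. Hence $A_1$ has at least $2k+1$ chores of type $x$, and $A_2$ has at least $2k+1$ of type $y$. Then $d_1^{-k}(A_1)>k\ge d_1(A_2)$. \qed
\end{proof}

Variant (b) appears in a side remark in the appendix of~\cite{EIT}, which suggests that divisible chores admit envy-free allocations under it. The instance above shows otherwise, since agent~1 would have to receive only $x$ and agent~2 only $y$. This does not affect their theorem for a common disutility function.

\section{Nonexistence of EF$k$ Allocations for Three Agents}\label{sec:lower}
In the following instance, the housekeeper forces agent~3 to take large chores, and agent~3 then forces agents~1 and~2 to take some as well. These two agents must fill the rest of their budgets with small chores, and they cannot do so equally.

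\begin{theorem}\label{thm:lower}
For every $k\ge1$, there is an instance with three agents and at most $(9k)^3$ chores that has no feasible \emph{EF}$k$ allocation. Hence $k^*(n,m)>\lfloor m^{1/3}/9\rfloor$ for all $n\ge3$ and $m\ge 729$.
\end{theorem}
\begin{proof}
Let $\varepsilon=\frac1{8k}$, $\delta=\frac1{8(k+2)}$ and $B=k/\delta+2k+1\le27k^2$. The budgets are $B_1=k+1$, $B_2=k+\frac32$ and $B_3=B$. The chores are as follows.
\begin{center}
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\toprule
 & number & size & $d_1=d_2$ & $d_3$ & $d_4$\\
\midrule
large & $3B$ & $1$ & $0$ & $1$ & $1+\delta$\\
small & $3B/\varepsilon$ & $\varepsilon$ & $1$ & $0$ & $\varepsilon$\\
\bottomrule
\end{tabular}
\end{center}
There are $3B(1+8k)\le 729k^3$ chores. Suppose that an allocation is feasible and EF$k$. Let $\ell_j$ be the number of large chores in $A_j$, so that $d_4(A_j)=s(A_j)+\delta\ell_j$. The budgets sum to at most $2B$, so the housekeeper holds total size at least $B$ of each type.

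Comparing $B$ of her large chores with $A_3$ gives $(B-k)(1+\delta)\le B+\delta\ell_3$, that is, $\ell_3\ge k+1$. Since $k+1$ large chores fit agents~1 and~2, agent~3's condition gives $\ell_1,\ell_2\ge1$.

Let $j\in\{1,2\}$. The housekeeper has a set of small chores of size exactly $B_j$, so
\[
B_j-\tfrac18\le s(A_j)+\delta\ell_j\le s(A_j)+\tfrac18 .
\]
The total size $y_j$ of the small chores in $A_j$ therefore lies in $[B_j-\ell_j-\frac14,\,B_j-\ell_j]$. Thus $y_1\in\mathbb Z+[-\frac14,0]$ and $y_2\in\mathbb Z+[\frac14,\frac12]$, and so $|y_1-y_2|\ge\frac14$. One of the two agents has at least $2k$ more small chores than the other. Her small chores fit the other's budget, because $y_j\le B_j-1<B_1$. This contradicts EF$k$.

For larger $n$ and $m$, add agents with budgets below $\varepsilon$ and chores that exceed every budget. \qed
\end{proof}

\begin{remark}
The same proof applies if there is no housekeeper and all chores must be allocated to agents: replace her by a fourth agent with budget $s(C)$.
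\end{remark}

\section{Computing EF$k$ Allocations for Any Number of Agents}\label{sec:upper}
We first explain the idea, starting with divisible chores. Let a time $t$ run down to zero. Agent $j$ starts when $t=B_j$, the housekeeper is active throughout, and everyone active consumes her least dense remaining chore at unit speed. Choose the initial time so that the chores run out at $t=0$. Whatever $j$ consumes at time $t$ is at least as dense for $i$ as everything $i$ has consumed so far, so nobody is envious.

With indivisible chores, we make three changes.
\begin{itemize}
\item The last few chores of each size range are handed out in one batch. Part of the batch stays with the housekeeper and is later used to fill unused budgets.
\item If there is a wide break in the remaining sizes, chores below the break are treated as slightly denser. The large chores of a batch then carry a surplus that pays for unused budget.
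\item An agent who starts near the end of a batch would get too little surplus. We prevent this by undoing some recent steps, which moves the end of the batch.
\end{itemize}

\subsection{The Algorithm}
Assume $m\ge2$. The \emph{scale} $\sigma(c)$ of a chore is the integer power of $4$ satisfying $\sigma(c)/4<s(c)\le\sigma(c)$.

\begin{lemma}\label{lem:scales}
At the cost of increasing $k$ by one, we may assume that the chores have at most $L=\lceil n(\log_2m+2)\rceil$ distinct scales.
\end{lemma}
\begin{proof}
Chores that exceed every budget go to the housekeeper and occur in no comparison. For any other chore $c$, let $\beta(c)$ be the smallest budget that is at least $s(c)$, and put $\hat s(c)=\max\{s(c),\beta(c)/m^2\}$. The new sizes lie in $\bigcup_j[B_j/m^2,B_j]$, which meets at most $L$ scales. Feasibility for $\hat s$ implies feasibility for $s$. If $s(S)\le B_j$, then $\hat s(S)\le(1+1/m)B_j$. Deleting the chore of $S$ with the largest new size leaves new size at most $(1-1/m)(1+1/m)B_j\le B_j$. \qed
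\end{proof}

Fix an integer $H\ge8$, and set
\[
\delta=4/H,\qquad \Lambda=12(n+1)^2H .
\]
The algorithm maintains a \emph{pool} $P$ of unassigned chores. Let $P_\sigma$ be the set of its chores of scale $\sigma$. A scale $\sigma$ is \emph{present} if $P_\sigma\neq\emptyset$, and \emph{low} if $0<s(P_\sigma)\le\Lambda\sigma$. Two consecutive present scales form a \emph{break} if their ratio exceeds $H$. For $c\in P$, let $\operatorname{depth}(c)$ be the number of breaks between $\sigma(c)$ and the largest present scale.

Each participant $i$ has a \emph{clock} $\tau_i$. In the main loop, \emph{giving} her a chore removes it from the pool, adds it to $A_i$, and lowers $\tau_i$ by its size. \emph{Undoing} a step reverses these changes for all chores given in that step. A step \emph{stands} if it has not been undone.

The algorithm assigns the housekeeper an auxiliary budget $B_{n+1}$. Let
\[
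F(t)=\textstyle\sum_{i\in[n+1]}\min\{B_i,t\}.
\]
On $[0,B_{n+1}]$, the slope of $F$ is between $1$ and $n+1$. The \emph{level} $\lambda(P)$ is the unique $t$ in this interval with $F(t)=s(P)$. A level $t$ is \emph{unsafe for $\mu$} if $t<B_j<t+H\mu$ for some agent $j$.

\begin{algorithm}[t]
\caption{\textsc{PickAndClose}}\label{alg}
\DontPrintSemicolon
$P\leftarrow C$. \emph{Discard} each low scale by moving its chores from $P$ to $A_{n+1}$. If $P=\emptyset$, stop\;
$B_{n+1}\leftarrow s(P)$, and $\tau_i\leftarrow\min\{B_i,\lambda(P)\}$ for all $i\in[n+1]$\;
\While{$P\neq\emptyset$}{
 $\mu\leftarrow$ the largest present scale\;
 \uIf(\tcp*[f]{clearing of $\sigma$}){some scale $\sigma<\mu$ is low}{
  Give chores of $P_\sigma$ to the housekeeper until their total size is at least $2nH\sigma$\;
  Give the rest of $P_\sigma$, one chore at a time, to a participant whose clock is currently largest\;
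 }
 \uElseIf(\tcp*[f]{pick}){$\mu$ is not low}{
  Give a participant $i$ with the largest clock a chore $c\in P$ minimizing $(1+\delta)^{\operatorname{depth}(c)}\rho_i(c)$\;
 }
 \Else(\tcp*[f]{closing of $\mu$}){
  $Z\leftarrow P_\mu$ and $P\leftarrow P\setminus Z$\;
  \While{$\lambda(P)$ is unsafe for $\mu$ and some pick or clearing of scale below $\mu$ stands}{Undo the most recent such step\;}
  $t\leftarrow\lambda(P)$\;
  For each agent $j$, give her chores of $Z$ as long as $\tau_j\ge\min\{B_j,t\}+\mu$\;
  Add the rest of $Z$ to $A_{n+1}$, and \emph{reset} $\tau_i\leftarrow\min\{B_i,t\}$ for all $i\in[n+1]$\;
 }
}
\ForEach(\tcp*[f]{filling}){agent $j$ with $B_j-s(A_j)<2\mu_j$}{
 $\sigma\leftarrow\mu_j$\;
 \While{some scale in $[\sigma/H,\sigma)$ has a final batch}{
  $\sigma\leftarrow$ the scale in this range whose final batch is latest\;
  Move chores of that batch from $A_{n+1}$ to $A_j$ as long as $B_j-s(A_j)\ge\sigma$\;
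 }
}
\Return $(A_1,\dots,A_{n+1})$\;
\end{algorithm}

The filling stage of Algorithm~\ref{alg} uses two further notions. Each scale that is not discarded leaves the pool for the last time in a closing, or in a clearing that is never undone. The chores handed out in that step are its \emph{final batch}. For an agent $j$, we let $\mu_j$ be the scale of the first closing with $t<B_j$, and $E_j$ the set of chores she gets in it. This closing exists, since the main loop ends with a closing at $t=0$.

\begin{lemma}\label{lem:inv}
Consider an iteration of the main loop, and let $\tau$ be the largest clock at its start. At that moment:
\begin{enumerate}[(i)]
\item $\sum_i\tau_i=s(P)$, $\tau_i\le B_i$ for all $i$, and $s(P_\sigma)>(\Lambda-1)\sigma$ for every present $\sigma$;
\item $\tau_j\ge\min\{B_j,\tau-\mu\}$ for every agent $j$, and $\tau_{n+1}\ge\tau-(n+1)H\mu$.
\end{enumerate}
If the iteration is a closing, then also:
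\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item the chores returned to the pool have total size at most $\Lambda\mu/2$;
\item $t\le\tau-5(n+1)H\mu$, and after the undoing $\tau_i\ge\min\{B_i,t+2nH\mu\}$ for all $i$;
\item $Z$ does not run out, and the housekeeper gets a part of it of size at least $2nH\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The claims about clocks hold initially and after each reset, and picks and clearings preserve them. A pick is made only when no scale is low, and it removes size at most $\sigma$ from $P_\sigma$. Steps of a given scale are undone in reverse order, so undoing restores $P_\sigma$ to an earlier state.

(ii) Initially and after each reset, $\tau_i=\min\{B_i,\tau\}$ for all $i$, and $\tau_{n+1}=\tau$. Until the next closing, $\mu$ is fixed and no clock rises. An agent's clock falls only when it is largest, and then by at most $\mu$. The same holds for the housekeeper, except for the first part of each clearing. Each scale is cleared at most once in this period, so these parts total at most $\sum_{\sigma<\mu}(2nH+1)\sigma\le(2nH+1)\mu/3$. Finally, $1+(2nH+1)/3\le(n+1)H$.

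(iii) At most one clearing of each scale stands, so the undone clearings have total size at most $\Lambda\mu/3$. Just before a pick is undone, the level lies in $(B_j-H\mu,B_j)$ for some agent $j$; charge the pick to $j$. The level only rises during the undoing. Hence the picks charged to $j$, except the last, have total size at most $(n+1)H\mu$. The returned size is thus at most $\Lambda\mu/3+n((n+1)H+1)\mu\le\Lambda\mu/2$.

(iv) By (i), $F(\tau)$ is at least the size of the pool at the start of the iteration. With (iii), this gives $F(\tau)-F(t)\ge s(Z)-\Lambda\mu/2>(\Lambda/2-1)\mu$. Dividing by $n+1$ gives the bound on $t$. The bound on the clocks follows from (ii), since undoing only raises them.

(v) After the undoing, the numbers $\tau_i-\min\{B_i,t\}$ are nonnegative and sum to $s(Z)$. Each agent takes at most her number, so what remains is at least the housekeeper's number. By (ii) and (iv), this is at least $2nH\mu$. \qed
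\end{proof}

By (iv), the largest clock does not increase from one iteration to the next. Call the amount by which a reset lowers an agent's clock her \emph{waste}. The waste at the closing of $\mu$ lies in $[0,\mu)$. Throughout the main loop, every agent $j$ satisfies
\begin{equation}\label{eq:clock}
s(A_j)+\tau_j+(\text{waste of $j$ so far})=\text{initial clock of $j$}\le B_j .
\end{equation}
In particular, $j$ has no waste at a closing with $t\ge B_j$.

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg} returns a feasible allocation in polynomial time.
\end{theorem}
\begin{proof}
Closings have strictly decreasing scales, so there are at most $L$ of them. Each is preceded by at most $m$ picks and clearings since the previous one. Every level solves a linear equation in sums of sizes and budgets, so all numbers have polynomial length. The main loop ends with all clocks at zero, and \eqref{eq:clock} gives feasibility.

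In the filling stage, the unused budget of $j$ is below $2\sigma$ whenever the loop condition is tested. She therefore takes total size less than $2H\sigma'$ from the batch of any scale $\sigma'$. The housekeeper starts with at least $2nH\sigma'$ from that batch, so it never runs out. Each chore that is moved fits in the unused budget. \qed
\end{proof}

\subsection{Bounding the Envy}
\begin{theorem}\label{thm:upper}
For a suitable choice of $H$, Algorithm~\ref{alg} returns an \emph{EF}$k$ allocation with $k=O(n^2m^{1/3}\log^{2/3}m)$.
\end{theorem}

If all scales are discarded, then $m\le4\Lambda L$ and the bound \eqref{eq:total} below is trivial, so assume otherwise. Fix a participant $i$ and an agent $j\ne i$. Let $A_j^0$ be the bundle of $j$ before filling, let $Q_j=A_j\setminus A_j^0$, and let $\gamma=B_j-s(A_j^0)$.

From now on, a \emph{pick} is a chore that $i$ received in a pick step that is never undone. Picks are ordered by time. For a pick $c$, we write $P(c)$, $\mu(c)$, $\tau(c)$ and $\tau_j(c)$ for the pool, the largest present scale, the largest clock and the clock of $j$ just before that step.

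Let $R(c)$ be the set of chores outside $P(c)$ that later return to the pool. A later closing that undoes a step preceding $c$ has scale at most $\sigma(c)$, since otherwise it would undo $c$ first. So all chores of $R(c)$ have scale below $\sigma(c)$, and summing Lemma~\ref{lem:inv}(iii) over these closings gives
\begin{equation}\label{eq:R}
s(R(c))\le\Lambda\sigma(c).
\end{equation}
The bound on the scales in $R(c)$ has the following consequence.
\begin{quote}
$(\ast)$ A scale $\sigma\ge\sigma(c)$ is present at $c$ if and only if its final batch comes after $c$. In that case, the batch is contained in $P(c)$.
\end{quote}

Call a pick $c$ \emph{late} if $\tau_j(c)\ge\tau(c)-\mu(c)$, and \emph{early} otherwise.

\begin{lemma}\label{lem:mass}
Let $c$ be a pick.
\begin{enumerate}[(a)]
\item The picks from $c$ onwards have total size at most $\tau(c)-H\mu(c)+\Lambda\sigma(c)$.
\item If $c$ is late, then $s(A_j^0\cap P(c))\ge\tau(c)-3\mu(c)-\Lambda\sigma(c)$.
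\item If $c$ is early, then $s(A_j^0\setminus P(c))\le\Lambda\sigma(c)$, the closing of $\mu_j$ comes after $c$, and $\gamma<2\mu_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The clock of $i$ goes from $\tau(c)$ to $0$. Steps that are made after $c$ and then undone have no net effect on it. Undoing steps made before $c$ raises it by at most $s(R(c))$, and nothing else raises it. The first closing after $c$ has scale $\mu(c)$. Since $B_i\ge\tau(c)$, Lemma~\ref{lem:inv}(iv) shows that this closing, after its undoing, lowers the clock by at least $H\mu(c)$. Now use \eqref{eq:R}.

(b) Let $A'$ be the bundle of $j$ just before $c$. Then $A_j^0\setminus P(c)\subseteq A'\cup R(c)$. The waste of $j$ after $c$ is at most $4\mu(c)/3$. By \eqref{eq:clock},
\[
s(A_j^0)-s(A')\ge\tau_j(c)-4\mu(c)/3\ge\tau(c)-3\mu(c),
\]
and the claim follows from \eqref{eq:R}.

(c) By Lemma~\ref{lem:inv}(i) and (ii), $\tau_j(c)=B_j$. By \eqref{eq:clock}, $A'=\emptyset$ and the initial clock of $j$ is $B_j$. The first claim now follows from \eqref{eq:R}. In every iteration after the closing of $\mu_j$, the largest clock starts below $B_j$, so this closing comes after $c$. Finally, $\gamma$ is the total waste of $j$, which is at most $4\mu_j/3$. \qed
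\end{proof}

The next lemma bounds the envy of $i$ if we ignore the unused budget $\gamma$. It allows a part of $E_j$ to be set aside for later use.

\begin{lemma}\label{lem:main}
Let $E\subseteq E_j$ satisfy $s(E)\le(H-3)\mu_j$, and let $V=A_j^0\setminus E$. Let $S$ be a set of picks such that $s(S)\le s(V)$ or all picks in $S$ are late. Then $d_i^{-k_1}(S)\le d_i(V)$, where $k_1=8\Lambda L+\lceil16m/H^2\rceil$.
\end{lemma}
\begin{proof}
Delete from $S$ its last $8\Lambda$ picks of each scale (all of them if there are fewer), and call the remainder $S'$. For $c\in S'$, let $S'_c$ be the set of picks in $S'$ from $c$ onwards. We claim that
\begin{equation}\label{eq:hall}
s(S'_c)\le s(V\cap P(c)).
\end{equation}
The deleted picks of scale $\sigma(c)$ come after $c$ and have total size at least $2\Lambda\sigma(c)$.

If $c$ is early, then $s(S'_c)\le s(V)-2\Lambda\sigma(c)$, and Lemma~\ref{lem:mass}(c) gives \eqref{eq:hall}. If $c$ is late, Lemma~\ref{lem:mass}(a) gives $s(S'_c)\le\tau(c)-H\mu(c)-\Lambda\sigma(c)$. Moreover, $s(E\cap P(c))\le(H-3)\mu(c)$, because $E$ can meet $P(c)$ only if $\mu_j\le\mu(c)$. Lemma~\ref{lem:mass}(b) then gives \eqref{eq:hall}.

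Process $S'$ from its last pick to its first, matching the size of each $c$ fractionally to unmatched size in $V\cap P(c)$. By \eqref{eq:hall}, enough is always available. We obtain numbers $x(c,e)\ge0$, nonzero only for $e\in V\cap P(c)$, with
\[
\textstyle\sum_e x(c,e)=s(c)\qquad\text{and}\qquad\sum_c x(c,e)\le s(e).
\]

Let $e\in P(c)$, and let $g=\max\{0,\operatorname{depth}(e)-\operatorname{depth}(c)\}$ at the time of $c$. The pick rule gives $\rho_i(e)\ge(1+\delta)^{-g}\rho_i(c)\ge(1-g\delta)\rho_i(c)$. If $g\ge1$, then $g$ breaks separate the two scales, so $gH\le H^g\le\sigma(c)/\sigma(e)\le4s(c)/s(e)$. In all cases,
\[
\rho_i(e)\ge\rho_i(c)-\frac{16}{H^2}\cdot\frac{d_i(c)}{s(e)} .
\]
Put $\alpha_c=\min\{1,\frac{16}{H^2}\sum_e x(c,e)/s(e)\}$. Since densities are nonnegative,
\[
d_i(V)\ge\sum_{c\in S'}\sum_e x(c,e)\rho_i(e)\ge\sum_{c\in S'}(1-\alpha_c)\,d_i(c).
\]
The numbers $\alpha_c$ lie in $[0,1]$ and sum to at most $16m/H^2$. Hence $\sum_c\alpha_cd_i(c)$ is at most the disutility of the $\lceil16m/H^2\rceil$ costliest chores of $S'$. \qed
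\end{proof}

It remains to pay for $\gamma$. Let $c$ be an early pick with $\sigma(c)<\mu_j$. By Lemma~\ref{lem:mass}(c) and $(\ast)$, the scale $\mu_j$ is present at $c$. Call $c$ \emph{detached} if there is a break between $\sigma(c)$ and $\mu_j$ at that time. Call all other early picks \emph{linked}. We pay for linked picks with the filling, and for detached picks with the bias in the pick rule.

\begin{lemma}\label{lem:linked}
If $S$ is a set of linked picks with $s(S)\le\gamma$, then $d_i^{-8HL}(S)\le d_i(Q_j)$.
\end{lemma}
\begin{proof}
Delete the $8H$ densest chores of each scale from $S$, with respect to $\rho_i$. Suppose that the remainder $S'$ is nonempty, and let $c$ be its densest chore. Then $s(S')\le\gamma-2H\sigma(c)$. By Lemma~\ref{lem:mass}(c), $\gamma<2\mu_j$. So $\sigma(c)<\mu_j$, and filling is performed for $j$.

Let $\mu_j=y_0>y_1>\cdots$ be the scales visited in this filling. Suppose that $y_a>\sigma(c)$ and that $y_a$ is present at $c$; this holds for $a=0$. As $c$ is linked, the next present scale below $y_a$ is at least $y_a/H$. It is also at least $\sigma(c)$, so by $(\ast)$ its final batch comes after $c$. Thus $y_{a+1}$ exists, and its final batch also comes after $c$. If $y_{a+1}>\sigma(c)$, then $y_{a+1}$ is present at $c$ and the argument repeats.

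Now let $a$ be the last index with $y_a>\sigma(c)$. We have shown that $y_{a+1}$ exists, so $y_a\le Hy_{a+1}\le H\sigma(c)$, and that the final batches of $y_1,\dots,y_a$ lie in $P(c)$. Once these batches have been used, the unused budget of $j$ is below $2y_a$. She therefore receives from them total size at least $\gamma-2H\sigma(c)\ge s(S')$. At the time of $c$, these chores had depth at most $\operatorname{depth}(c)$, so their densities are at least $\rho_i(c)$. Hence $d_i(Q_j)\ge\rho_i(c)\,s(S')\ge d_i(S')$. \qed
\end{proof}

\begin{lemma}\label{lem:detached}
There is a set $E\subseteq E_j$ with $s(E)\le(H-3)\mu_j$ such that $d_i(S)\le d_i(E)$ for every set $S$ of detached picks with $s(S)\le s(E)+\gamma$.
\end{lemma}
\begin{proof}
If there is no detached pick, take $E=\emptyset$. Otherwise, such a pick precedes the closing of $\mu_j$, has a smaller scale, and is not undone. So the undoing in that closing stopped at a level $t$ that is not unsafe, which means $B_j\ge t+H\mu_j$. By Lemma~\ref{lem:inv}(iv), $s(E_j)\ge(H-1)\mu_j$.

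Choose $E\subseteq E_j$ with $(H-4)\mu_j\le s(E)\le(H-3)\mu_j$. As $H\ge8$, we have $\delta\, s(E)\ge2\mu_j>\gamma$. For every detached pick $c$, each $e\in E$ lies in $P(c)$ and has smaller depth than $c$, so $\rho_i(e)\ge(1+\delta)\rho_i(c)$. The claim follows because $s(S)\le(1+\delta)s(E)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $S\subseteq A_i$ with $s(S)\le B_j=s(A_j^0)+\gamma$. Delete the chores of $S$ that belong to a discarded scale or a final batch. There are at most $4\Lambda$ of these per scale, and only picks remain. We distinguish two cases.

\begin{description}
\item[Case 1: the linked picks in $S$ have total size above $\gamma$.] Split off a set of them of size at most $\gamma$, and delete one more, so that together they exceed $\gamma$. Lemma~\ref{lem:linked} bounds the split-off set by $d_i(Q_j)$. The rest of $S$ has size at most $s(A_j^0)$, so Lemma~\ref{lem:main} with $E=\emptyset$ bounds it by $d_i(A_j^0)$.

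\item[Case 2: they have total size at most $\gamma$.] Apply Lemma~\ref{lem:linked} to all of them, and take $E$ from Lemma~\ref{lem:detached}. If the detached picks in $S$ have total size at most $s(E)+\gamma$, their disutility is at most $d_i(E)$, and only late picks remain. Otherwise, split off a set of them of size at most $s(E)+\gamma$ and delete one more, so that the remainder has size at most $s(A_j^0\setminus E)$. The split-off set again has disutility at most $d_i(E)$. In both situations, Lemma~\ref{lem:main} bounds the remainder by $d_i(A_j^0\setminus E)$.
\end{description}

In each case, the parts of $S$ are compared with disjoint parts of $A_j$. Including the chore from Lemma~\ref{lem:scales}, the number of deleted chores is at most
\begin{equation}\label{eq:total}
12\Lambda L+8HL+\lceil16m/H^2\rceil+2=O(n^2LH+m/H^2).
\end{equation}
Take $H=\max\{8,\lceil(m/(n^2L))^{1/3}\rceil\}$. If $m\ge n^2L$, then \eqref{eq:total} is $O((n^2L)^{2/3}m^{1/3})$. If $m<n^2L$, the trivial bound $k\le m$ is at least as good. Since $L=O(n\log m)$, the theorem follows. \qed
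\end{proof}

\section{Existence of EF$k$ Allocations for Two Agents}\label{sec:two}
We now show that for two agents the guarantee does not depend on $m$. Write $h=d_3$ for the housekeeper's disutility. We need three ways of forming a pair of bundles. All functions in the next three lemmas are additive and nonnegative.

\begin{lemma}\label{lem:half}
Given five functions on a set $Q$, there are a partition $(X,Y)$ of $Q$ and a set $J\subseteq Q$ with $|J|\le55$ such that $f(X\setminus J)\le f(Y)$ and $f(Y\setminus J)\le f(X)$ for each of the functions $f$.
\end{lemma}
\begin{proof}
For each $f$ in turn, set aside the ten remaining chores with the largest $f$-values, five for each side. If the chores run out, take $J=Q$. Otherwise let $Q'$ be the rest. The polytope of all $x\in[0,1]^{Q'}$ with $\sum_cx_cf(c)=f(Q')/2$ for every $f$ has a vertex with at most five fractional coordinates. Put the chores with $x_c=1$ in $X$ and the others in $Y$. Let $J$ consist of the fractional and set-aside chores. The five chores set aside for $f$ on either side outweigh the fractional ones, so $f(X\setminus J)\le f(Q')/2\le f(Y)$, and symmetrically. \qed
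\end{proof}

\begin{lemma}\label{lem:greedy}
Given a set $Z$, a function $f$ and $g\ge0$, there are two disjoint subsets of $Z$, each of size at most $g$, such that each of them, $V$, satisfies $f^{-2}(S)\le f(V)$ for all $S\subseteq Z\setminus V$ with $s(S)\le g$.
\end{lemma}
\begin{proof}
Scan $Z$ in non-increasing order of $\rho=f/s$. Add each chore to the bundle of smallest $f$-value among those in which it fits, and skip it if it fits in neither.

Fix $V$ and $S$. Let $c$ be the first chore of $S$ that does not fit in $V$ at its turn. Let $S_0$ and $V_0$ be the parts of $S$ and $V$ that precede $c$, or all of $S$ and $V$ if there is no such $c$. Let $M$ be the largest $f$-value in $S_0$, or $0$ if $S_0=\emptyset$. Each chore of $S_0$ joined the other bundle when that bundle was worth no more than $V$. Hence $f(S_0\cap\Pi)\le f(V_0\cap\Pi)+M$ for every prefix $\Pi$ of the order. If $c$ does not exist, we are done.

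Otherwise let $\theta=\rho(c)$. Before $c$, the weights $1-\theta/\rho(e)$ are non-increasing and lie in $[0,1]$; we take them to be $1$ if $\theta=0$. Summation by parts with these weights gives $f(S_0)-\theta s(S_0)\le f(V_0)-\theta s(V_0)+M$. Chores after $c$ have density at most $\theta$, and $s(S\setminus\{c\})\le g-s(c)<s(V_0)$. Thus $f(S\setminus\{c\})\le f(V_0)+M$. \qed
\end{proof}

\begin{lemma}\label{lem:pairs}
Given a set $O$ and $g\ge0$, there are disjoint $X,Y\subseteq O$, each of size at most $g$, such that $d_1^{-1}(X)\le d_1(Y)$, $d_2^{-1}(Y)\le d_2(X)$, and $h^{-2}(S)\le h(X)$ for all $S\subseteq O\setminus(X\cup Y)$ with $s(S)\le g$.
\end{lemma}
\begin{proof}
The \emph{width} of a pair of chores is the larger of their sizes, and its \emph{worth} is the smaller of their $h$-values. As long as possible, select a pair of unused chores that keeps the total width at most $g$, choosing one with the highest ratio of worth to width. The sets $X$ and $Y$ will each get one chore from every selected pair.

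Consider $S$ with $|S|\ge3$. Let $c$ be its largest chore, and let $\theta$ be the highest ratio of a pair in $S$. While the total width is at most $g-s(c)$, all pairs in $S$ are eligible, so a pair of ratio at least $\theta$ is selected. Hence $h(X)\ge\theta(g-s(c))\ge\theta s(S\setminus\{c\})$. By the choice of $\theta$, the possibly empty intervals $(\theta s(e),h(e))$ for $e\in S\setminus\{c\}$ are pairwise disjoint. Their total length is thus at most the largest $h$-value in $S\setminus\{c\}$. This gives $h^{-1}(S\setminus\{c\})\le\theta s(S\setminus\{c\})\le h(X)$.

It remains to divide the pairs, with agent~1 receiving $X$. If neither chore of a pair is strictly worse for both agents, each agent can get one she weakly prefers. The agents take turns choosing among the other pairs. The chooser selects a pair with the smallest difference in her disutility, takes its worse chore, and leaves the better one to the other agent. Each of her choices except the last is offset by the other agent's next choice. The last is covered by deleting the chore she took. \qed
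\end{proof}

\begin{theorem}\label{thm:two}
Every instance with two agents has a feasible \emph{EF}$k$ allocation with $k=10^4$.
\end{theorem}
\begin{proof}
Assume $B_1\le B_2$, and let $\kappa=896$. For $y\ge0$, write $h_y(c)=\min\{h(c),y\}$. For every set $S$ and integer $\ell\ge1$,
\begin{equation}\label{eq:cap}
h^{-\ell}(S)\ge h_y(S)-\ell y ,
\end{equation}
with equality if $y$ is the $\ell$-th largest $h$-value in $S$ (taken to be $0$ if $|S|<\ell$).

\medskip\noindent\emph{Construction.}
Choose disjoint sets $T_1,T_2$ with $s(T_a)\le B_a$ that maximize $h^{-\kappa}(T_1)+h^{-\kappa}(T_2)$. Let $T=T_1\cup T_2$ and $O=C\setminus T$. Let $v_a$ be the $\kappa$-th largest $h$-value in $T_a$, and let $v=\max\{v_1,v_2\}$. For one index $a$ with $v_a=v$, put $G=\{c\in T_a:h(c)>v/2\}$.

Let $D$ consist of the $56$ largest chores of $T$ (all if there are fewer), and let $\sigma$ be the largest size in $T\setminus D$. Order $T\setminus D$ by non-increasing $\rho_2$. Let $Q$ be the longest prefix of size at most $2B_1-55\sigma$, or $\emptyset$ if there is none. Let $Z$ be the rest, and let $\theta$ be the largest value of $\rho_2$ on $Z$. Maxima over empty sets are $0$.
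\begin{enumerate}
\item Apply Lemma~\ref{lem:half} to $Q$ with the functions $s$, $d_1$, $d_2-\theta s$, $h_v\mathbf 1_G$ and $s\mathbf 1_G$. Name the sides so that $s(X)\ge s(Y)$. As $s(X)\le s(Y)+55\sigma$, the number $g=B_1-s(X)$ is nonnegative. If $Z\ne\emptyset$, then $s(Q)>2B_1-56\sigma$, so $2g\le s(D)$.
\item Let $K$ consist of the $224$ smallest chores of $G\cap Z$ (all if there are fewer). Apply Lemma~\ref{lem:greedy} to $Z\setminus K$, $d_2$ and $g$. Name the bundles so that $d_1(X')\le d_1(Y')$.
\item Apply Lemma~\ref{lem:pairs} to $O$ and $g-s(X')$, obtaining $X''$ and $Y''$.
\end{enumerate}
Let $W=Y\cup(Z\setminus X')$, and set $A_1=X\cup X'\cup X''$ and $A_2=W\cup Y''$. Clearly $s(A_1)\le B_1$. If $Z=\emptyset$, then $s(A_2)\le s(Y)+g\le B_1$. Otherwise,
\[
s(A_2)\le s(T)-s(D)-s(X)+g\le B_2-s(D)+2g\le B_2 .
\]

\noindent\emph{Envy between the agents.}
Since $Y'\subseteq W$, the three steps give $d_1^{-56}(A_1)\le d_1(A_2)$.

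Now let $S\subseteq A_2$ with $s(S)\le B_1$, and delete $J\cup K$ from $S$. After deleting at most one more chore, split $S\cap Z$ into a part $S_1$ of size at most $s(X)-s(S\cap Y)$ and a part $S_2$ of size at most $g$. Step~1 gives $(d_2-\theta s)(S\cap Y)\le(d_2-\theta s)(X)$, and $d_2(S_1)\le\theta s(S_1)$. Hence $d_2((S\cap Y)\cup S_1)\le d_2(X)$. Also $d_2^{-2}(S_2)\le d_2(X')$ and $d_2^{-1}(S\cap Y'')\le d_2(X'')$. At most $283$ chores are deleted in total.

\medskip\noindent\emph{Envy of the housekeeper towards agent 1.}
Let $U\subseteq T_a$ and $S'\subseteq O$ with $s(S')\le s(U)$. By the optimality of $T_a$,
\[
h^{-\kappa}(T_a\setminus U)+h^{-\kappa}(S')\le h^{-\kappa}((T_a\setminus U)\cup S')\le h^{-\kappa}(T_a)\le h^{-\kappa}(T_a\setminus U)+h(U),
\]
so $h^{-\kappa}(S')\le h(U)$. Put $U_a=(X\cup X')\cap T_a$. Given $S\subseteq A_3$ with $s(S)\le B_1$, delete $D$ and at most two more chores to split it into parts of sizes at most $s(U_1)$, $s(U_2)$ and $g-s(X')$. Compare these parts with $U_1$, $U_2$ and $X''$. At most $2\kappa+60$ chores are deleted in total.

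\medskip\noindent\emph{Envy of the housekeeper towards agent 2.}
Let $\ell=11(\kappa+1)$. As $\ell+56\le10^4$, it suffices to prove $h^{-\ell}(S)\le h(W)$ for all $S\subseteq O$ with $s(S)\le B_2$.

Let $u$ be the $\ell$-th largest $h$-value in $S$, and put $r=h_u(S)/B_2$ and $\eta=(\kappa+1)u$. Then $h^{-\ell}(S)=rB_2-11\eta$. For each $x\in[0,B_2]$, rounding down the greedy fractional knapsack solution gives $S_x\subseteq S$ with $s(S_x)\le x$ and $h_u(S_x)\ge rx-u$.

For $c\in T_a$, define $w(c)=h_{v_a}(c)-r\,s(c)$, and let $z_a=B_a-s(T_a)$. Take $U\subseteq T_a$ and $y\ge0$ such that $h_{v_a}(c)\le y$ on $T_a\setminus U$. Compare $T_a$ with $(T_a\setminus U)\cup S_x$ for $x=s(U)+z_a$, using \eqref{eq:cap} with $y+u$ in place of $y$. Optimality gives
\[
h_{v_a}(T_a)-\kappa v_a\ge h_{v_a}(T_a\setminus U)+rx-u-\kappa(y+u),
\]
that is, $w(U)\ge rz_a+\kappa(v_a-y)-\eta$. Taking $y=v_a$, we obtain for both $a$ and all $U\subseteq T$ that
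\begin{equation}\label{eq:w}
rz_a\le\eta,\qquad w(U)\ge-2\eta,\qquad r\,s(U)\le|U|v+2\eta .
\end{equation}
Taking $U=G$ and $y=v/2$ gives $w(G)\ge448v-\eta$.

Let $p$ be the sum of the positive values of $w$ on $W$. Since $s(W)\ge B_2-z_1-z_2-s(D)$, the inequalities \eqref{eq:w} give
\[
h(W)\ge r\,s(W)+w(W)\ge rB_2-56v-6\eta+p .
\]
It remains to show that $p\ge56v-5\eta$.

Suppose first that some $c\in G\cap X'$ has $r\,s(c)\le v/4$. Then $K\subseteq W$ has $224$ chores, each with $w\ge v/4$, so $p\ge56v$.

Otherwise $w(c)\le3r\,s(c)$ on $G\cap X'$. As $s(X')\le s(D)$, we get $w(G\cap X')\le168v+6\eta$. Next, $w(G\cap D)\le56v$ and $w(G\cap W)\le p$. By Step~1 and \eqref{eq:w},
\[
w(G\cap X)\le w(G\cap Y)+55v+r\,s(J)\le p+110v+2\eta .
\]
Adding these four bounds gives $448v-\eta\le w(G)\le 2p+334v+8\eta$, so again $p\ge56v-5\eta$. \qed
\end{proof}

\section{Conclusion}
For budget-constrained chores with objective sizes and subjective disutilities, the number of chores that must be removed to eliminate envy is bounded by a constant for two agents. For every fixed larger number of agents, it grows as $m^{1/3}$, up to a factor of $O(\log^{2/3}m)$, and the upper bound is attained in polynomial time.

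Three questions remain. We do not know whether the logarithmic factor is necessary. Our upper bound is quadratic in $n$, while the lower bound does not depend on $n$, so the case of many agents is open. Finally, two agents may admit a much smaller constant than ours, and possibly EF1.

\end{document}
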